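\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{A Lyapunov Proof of the Angeli--Sontag Stability Theorem for the
Protein Chain of a Circadian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angeli and Sontag proved that a chain of reversible reactions with increasing
rates and constant inflow, such as the protein part of Goldbeter's circadian
model, is globally asymptotically stable when the inflow and the saturation
levels satisfy certain inequalities. This note proves their theorem by
differentiating one explicit function. The proof uses no theory of monotone
systems, nonsmooth analysis, or invariance principle. We also give a short
derivation of global stability for the complete model, with arbitrary constant
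delays, when the transcription rate satisfies $0<v_s\le0.48$ and the other
parameters are Goldbeter's.
\end{abstract}

\section{Introduction}

In Goldbeter's model of the \emph{Drosophila} clock~\cite{G}, the protein PER
is phosphorylated twice, enters the nucleus, and represses its own gene.
Angeli and Sontag~\cite{AS} showed that this loop cannot oscillate, whatever
the delays, if the transcription rate is lowered to $0.4$. Their main theorem
concerns the protein chain alone: with a constant input, and under
inequalities on the saturation levels, it has a globally asymptotically stable
equilibrium. They bound the coordinates one at a time, using the eventual
monotonicity of solutions of cooperative tridiagonal systems, and then apply
Smillie's convergence theorem~\cite{Sm}. Chains of any length are treated in
the same way in~\cite{AS2}.

The shortest alternative that we know in the literature comes from
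compartmental systems~\cite{MKO,JS,Como,Coogan}, and applies to more general
networks. It rests on the fact that the $\ell^1$ distance to an equilibrium
cannot increase. That distance is not differentiable, and its one-sided
derivative vanishes at some states other than the equilibrium. One therefore
needs a Dini derivative or matrix measure estimate, and then a second argument
for convergence: an invariance principle, or a local stability analysis
extended by nonexpansiveness.

This note replaces both stages by one identity. We attach an increasing
``potential'' to each species, in such a way that every net flow, measured
from its steady value, runs from higher to lower potential. The sum of the
integrals of the potentials is continuously differentiable and proper, and its
derivative is strictly negative away from the equilibrium. Boundedness,
uniqueness, stability and convergence follow together.

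Lyapunov functions of this shape are classical. The free energy of a
mass-action network is one~\cite{HJ}, and our link-by-link sign argument is
the one used for diffusively coupled compartments in~\cite[Theorem~3]{ArS}.
Fiedler and Gedeon~\cite{FG} constructed a Lyapunov function for general
competitive-cooperative tridiagonal systems. The recursion that locates the
equilibrium is taken from~\cite{AS,AS2}. Our contribution is the observation
that composing the maps in this recursion produces the potentials.

The last section closes the feedback loop. It follows the small-gain argument
of~\cite{MCS}, with an inequality in place of the graphical test
in~\cite{AS}. We do not treat the oscillations simulated in~\cite{AS} at
transcription rate $0.5$.

\section{The Model}

Following~\cite{AS}, we split the model into two systems with inputs. All
variables are nonnegative, and all parameters are positive. Inequalities,
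upper limits and lower limits of vectors are understood coordinatewise.

\subsubsection*{mRNA System}

The mRNA concentration $M$ responds to a repressor level $u_1$ according to
\[
\dot M=\frac{v_s}{1+u_1^4}-\frac{v_mM}{k_m+M}.
\]
If $v_s<v_m$ and $u_1\equiv u$, then $\dot M$ has the sign of $\mu(u)-M$,
where
\[
\mu(u)=\frac{v_sk_m}{v_m(1+u^4)-v_s}.
\]
So in that case $M(t)\to\mu(u)$.

\subsubsection*{PER System}

The state $P=(P_0,P_1,P_2,P_N)$ lists the three phosphorylation levels of the
protein and its nuclear form. The net flows between consecutive forms are
\[
F_0=\frac{V_1P_0}{K_1+P_0}-\frac{V_2P_1}{K_2+P_1},\qquad
F_1=\frac{V_3P_1}{K_3+P_1}-\frac{V_4P_2}{K_4+P_2},
\]
and $F_2=k_1P_2-k_2P_N$. With synthesis rate $u_2$, the equations are
\[
\dot P_0=u_2-F_0,\quad \dot P_1=F_0-F_1,\quad
\dot P_2=F_1-F_2-\frac{v_dP_2}{k_d+P_2},\quad \dot P_N=F_2.
\]

The complete model, with constant delays $\tau_1,\tau_2\ge0$, is obtained by
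setting
\begin{equation}\label{loop}
u_1(t)=P_N(t-\tau_1),\qquad u_2(t)=k_sM(t-\tau_2).
\end{equation}
Goldbeter takes no delays, $v_s=0.76$, and the following values:
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$V_1$&$V_2$&$V_3$&$V_4$&$K_1,\dots,K_4$&$k_s$\\
3.2&1.58&5&2.5&2&0.38\\
\hline
$k_1$&$k_2$&$v_d$&$k_d$&$v_m$&$k_m$\\
1.9&1.3&0.95&0.2&0.65&0.5\\
\hline
\end{tabular}
\end{center}

\section{Potentials and Characteristics}

The characteristic of the PER system is its steady response to a constant
input. The next statement says that it is well defined.

\begin{proposition}\label{per}
Let $u_2\equiv c$, where
\[
0\le c<v_d,\qquad c+V_2\le V_1,\qquad c+V_4\le V_3 .
\]
Then the PER system has exactly one equilibrium $e(c)$, and it is globally
asymptotically stable.
\end{proposition}

The proposition is an instance, with $n=3$, of the main theorem. We write
$f(\infty)$ for the limit, finite or not, of an increasing function $f$.

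\begin{theorem}\label{main}
Let $n\ge1$ and $c\ge0$. Let
$\theta,\alpha_i,\beta_i:[0,\infty)\to[0,\infty)$, $0\le i\le n-1$, be
continuous and strictly increasing. Put
\[
F_{-1}=c,\qquad
F_i=\alpha_i(x_i)-\beta_i(x_{i+1})\quad(0\le i\le n-1),\qquad F_n=0,
\]
and suppose that the system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=F_{i-1}-F_i\qquad(0\le i\le n,\ i\ne n-1),\\
\dot x_{n-1}&=F_{n-2}-F_{n-1}-\theta(x_{n-1})
\end{aligned}
\end{equation}
evolves on $\R^{n+1}_{\ge0}$. Assume that
\begin{gather}
c<\theta(\infty),\label{H1}\\
c+\beta_i(\infty)\le\alpha_i(\infty)\qquad(0\le i\le n-2),\label{H2}\\
\alpha_{n-1}(\infty)=\beta_{n-1}(\infty)=\infty.\label{H3}
\end{gather}
Then the system has exactly one equilibrium, and it is globally asymptotically
stable.
\end{theorem}

Here ``evolves on $\R^{n+1}_{\ge0}$'' means that a nonnegative solution starts
from each nonnegative state, as happens when all rates vanish at $0$.
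Uniqueness of solutions is not assumed.

Theorem~1 of~\cite{AS} is contained in the case $n=3$. Its functions
$\alpha_2,\gamma_2,\gamma_3$ are our $\theta,\alpha_2,\beta_2$. It assumes
positive derivatives, \eqref{H1}, \eqref{H3} (with the pair
$\gamma_2,\gamma_3$ misprinted as $\gamma_1,\gamma_2$), and
$\theta(\infty)+\beta_i(\infty)<\alpha_i(\infty)$ for $i=0,1$. These
imply~\eqref{H2}. We do not need its remaining hypotheses, which are
boundedness of the other rates and
$\alpha_0(\infty)+\beta_1(\infty)<\alpha_1(\infty)+\beta_0(\infty)$.
Theorem~1 of~\cite{AS2} is contained in the case of general $n$ in the same
way.

\begin{proof}
Extend each rate $f$ by $f(r)=f(0)+r$ for $r<0$, so that it is an increasing
homeomorphism of $\R$ onto $(-\infty,f(\infty))$. Let $c_i=c$ for $i\le n-2$
and $c_{n-1}=0$; these will be the steady flows. By~\eqref{H2}
and~\eqref{H3}, the maps
\[
\varphi_i(r)=\alpha_i^{-1}\bigl(c_i+\beta_i(r)\bigr),\qquad 0\le i\le n-1,
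\]
are defined, continuous and strictly increasing on $\R$, and $\varphi_{n-1}$
is onto. Together with~\eqref{H1}, this shows that exactly one point
$e\in\R^{n+1}$ satisfies
\begin{equation}\label{eq}
\theta(e_{n-1})=c,\qquad e_i=\varphi_i(e_{i+1})\quad(0\le i\le n-1).
\end{equation}

Define the potentials $p_0,\dots,p_n$ and the function $W$ by
\[
p_0(r)=r-e_0,\qquad p_{i+1}=p_i\circ\varphi_i,\qquad
W(x)=\sum_{i=0}^n\int_{e_i}^{x_i}p_i(r)\,dr .
\]
Each $p_i$ is continuous and strictly increasing, and $p_i(e_i)=0$
by~\eqref{eq}. Hence $W$ is $C^1$, vanishes at $e$, is positive elsewhere,
and tends to infinity with $|x|$.

Write $z_i=\varphi_i(x_{i+1})$. The definitions give
\[
p_{i+1}(x_{i+1})=p_i(z_i),\qquad F_i-c_i=\alpha_i(x_i)-\alpha_i(z_i).
\]
The right-hand sides of~\eqref{sys} are unchanged if we replace $F_{-1}$ by
$0$, each $F_i$ with $0\le i\le n-1$ by $F_i-c_i$, and $\theta$ by
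$\theta-c$. Collecting the two occurrences of each flow in
$\dot W=\sum_i p_i(x_i)\dot x_i$, we obtain
\begin{equation}\label{key}
\begin{aligned}
\dot W={}&-\sum_{i=0}^{n-1}\bigl[p_i(x_i)-p_i(z_i)\bigr]
                 \bigl[\alpha_i(x_i)-\alpha_i(z_i)\bigr]\\
&-\bigl[p_{n-1}(x_{n-1})-p_{n-1}(e_{n-1})\bigr]
  \bigl[\theta(x_{n-1})-\theta(e_{n-1})\bigr].
\end{aligned}
\end{equation}
Each product consists of the increments of two strictly increasing functions
between the same two points, so it is positive unless those points coincide.
By~\eqref{eq}, they coincide in every product only when $x=e$. Thus
$\dot W<0$ for all $x\ne e$.

Lyapunov's usual argument finishes the proof. A maximal solution stays in a
compact sublevel set of $W$, so it exists for all $t\ge0$. The sets
$\{W\le\varepsilon\}$ are neighborhoods shrinking to $e$, which gives
stability. On the compact set $\{\varepsilon\le W\le W(x(0))\}$, the
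expression~\eqref{key} is at most a negative constant, so $W(x(t))\to0$ and
$x(t)\to e$. In particular, $e$ lies in the orthant and is the only
equilibrium.
\end{proof}

For the PER system, \eqref{eq} reads
\begin{equation}\label{char}
e_2=\frac{k_dc}{v_d-c},\qquad e_3=\frac{k_1}{k_2}\,e_2,\qquad
e_i=\alpha_i^{-1}\bigl(c+\beta_i(e_{i+1})\bigr)\quad(i=1,0).
\end{equation}
So every coordinate of $e(c)$ is continuous and strictly increasing in $c$.

\section{Closing the Loop}

We now recover the conclusion drawn in~\cite{AS} for $v_s=0.4$. This section
uses Kamke's comparison principle (see~\cite[Chapter~3]{Smith}
and~\cite{MCS}), in the following form. Let $\dot x=f(x,u)$ evolve on an
orthant, with $f$ of class $C^1$, $\partial f_i/\partial x_j\ge0$ for
$i\ne j$, and $\partial f_i/\partial u\ge0$. If solutions $x,\tilde x$ have
continuous inputs $u\le\tilde u$ on $[t_0,t_1]$, and
$x(t_0)\le\tilde x(t_0)$, then $x\le\tilde x$ on $[t_0,t_1]$. The principle
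applies to the PER system. It also applies to the mRNA system, with the
inequality between inputs reversed.

\begin{theorem}
Take the parameters in the table, $0<v_s\le0.48$, and any constant delays
$\tau_1,\tau_2\ge0$. Then the closed loop~\eqref{loop} has exactly one
nonnegative equilibrium. It is stable in the supremum norm on initial
histories, and it attracts every solution with a continuous nonnegative
initial history.
\end{theorem}

\begin{proof}
With these parameters, Proposition~\ref{per} applies to every $c\in[0,v_d)$,
and $0<k_s\mu(u)\le k_s\mu(0)<0.54<v_d$. Therefore
\[
E(u)=\bigl(\mu(u),\,e(k_s\mu(u))\bigr)\in\R^5
\]
is defined for $u\ge0$, and each of its coordinates is continuous and strictly
decreasing. By~\eqref{char}, the last coordinate is
\[
g(u)=\frac{A}{1+Bu^4},\qquad
A=\frac{15.2\,v_s}{13\,(13-24v_s)},\qquad B=\frac{13}{13-24v_s}.
\]
Both $A$ and $B$ increase with $v_s$, and evaluation at $0.48$ gives $A<0.4$
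and $B<9$. Hence, on $[0,A]$,
\[
|g'(u)|\le4ABu^3\le L:=4BA^4<36\,(0.4)^4<1 .
\]
Let $u^*\in(0,A)$ be the unique fixed point of the decreasing function $g$.
Then $E(u^*)$ is an equilibrium of the closed loop. Every solution $X=(M,P)$
exists and is nonnegative for all $t\ge0$, because the right-hand sides are
globally Lipschitz and each is nonnegative when its own variable vanishes.

We first prove attraction. Suppose that $P_N(t)\ge a\ge0$ for all large $t$.
Comparison with the input $u_1\equiv a$ gives $\limsup M\le\mu(a)$. For any
$c\in(k_s\mu(a),v_d)$ we then have $u_2\le c$ eventually, so comparison and
Proposition~\ref{per} give $\limsup P\le e(c)$. Letting $c$ decrease, we find
$\limsup X\le E(a)$. In the same way, if $P_N(t)\le b$ for all large $t$, then
$\liminf X\ge E(b)$.

The choice $a=0$ shows that $\limsup P_N\le A$. Now let $a=\liminf P_N$ and
$b=\limsup P_N$. Apply the two bounds to $\max(a-\varepsilon,0)$ and
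$b+\varepsilon$, and let $\varepsilon\to0$. This gives
\[
E(b)\le\liminf X\le\limsup X\le E(a).
\]
The last coordinate reads $g(b)\le a\le b\le g(a)$, so $b-a\le L(b-a)$. Thus
$a=b=u^*$ and $X(t)\to E(u^*)$. In particular, there is no other equilibrium.

For stability, take $\delta>0$ so small that
$I=[u^*-\delta,u^*+\delta]\subset[0,A]$, and let
\[
Q_\delta=\{X:\ E(u^*+\delta)\le X\le E(u^*-\delta)\}.
\]
These boxes are neighborhoods of $E(u^*)$ that shrink to it as $\delta\to0$.
On $Q_\delta$ we have $|P_N-u^*|\le L\delta<\delta$. Suppose that the initial
history lies in $Q_\delta$ and that $P_N\in I$ up to time $T$. Comparison with
the constant solutions $\mu(u^*\pm\delta)$, and then with
$e(k_s\mu(u^*\pm\delta))$, keeps $X$ in $Q_\delta$ up to time $T$. So $P_N(T)$
is interior to $I$. There can therefore be no first time at which $P_N$
reaches an endpoint of $I$, and $X$ remains in $Q_\delta$ for all $t\ge0$.
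\end{proof}

\end{document}
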